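# Concavity Preserving Discretizations for POMDP

Claude

*Autonomous unpublished manuscript*

## Abstract

Discretized lower approximations for POMDP rest on the fact that information cannot increase the optimal cost. We ask whether the approximations themselves obey this rule. The answer depends on whether the interpolation scheme maps concave functions to concave functions. We show that with three or more states, no scheme that represents each belief by nearby grid points does so. Under the average cost criterion the failure can be total: with five or more states, improving the sensor can move the approximate cost from the smallest possible value to nearly the largest. We then show that if grid points need be nearby only on average, concavity preserving schemes exist for every number of states and every accuracy. For a fixed number of states their size is polynomial in the inverse accuracy, but they must contain points exponentially close to the boundary of the belief space. They yield convergent lower approximations that are concave, respect the ordering of sensors, and improve monotonically.

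## 1 INTRODUCTION

We study partially observable Markov decision processes (POMDP) with states $\mathcal S=\{1,\dots,n\}$ and finitely many observations and controls. A discretization scheme writes each point of the belief simplex $X$ as a convex combination of finitely many grid points, and thereby replaces the POMDP by a finite-state MDP. The optimal cost of this MDP is a lower bound. This was shown for discounted cost by (Lovejoy, 1991) and (Zhou and Hansen, 2001), and for average cost by (Yu and Bertsekas, 2004). The bound holds because the optimal cost is concave in the belief, or in other words, because extra information helps.

Yu and Bertsekas point out that the modified MDP need not be a POMDP, and they assert concavity of their approximation only within each cell of the grid. This raises a question: can the scheme be chosen so that information also helps in the approximation?

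The usual choice fails. Take $n=3$, with the vertices and edge midpoints as the grid, and interpolate on the four small triangles. Let the states be drawn independently from $(\frac12,\frac14,\frac14)$. One control costs 1 in state 2, the other costs 1 in state 3, and all other costs are zero. Without observations, the belief is split between $(\frac12,\frac12,0)$ and $(\frac12,0,\frac12)$, and the approximate average cost is 0. With a sensor that reports whether the state is 1, the beliefs are grid points, and the approximate average cost is $\frac14$. A designer comparing the two models would discard the sensor.

The link between concavity and the value of observations goes back to (Blackwell, 1953) and (Åström, 1969). It was applied to suboptimal designs by (White and Harrington, 1980). Concavity can be enforced by optimizing the interpolation weights anew for each function, as in (Hauskrecht, 2000). That operation is nonlinear, and does not define a single finite-state MDP. Our question concerns weights fixed in advance, as in the definition of Yu and Bertsekas.

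The same difficulty is known in two other fields. Bernstein polynomials on a triangle do not preserve convexity, although they preserve weaker forms of it; see (Chang and Davis, 1984) and (Sauer, 1991). The dual quantization of (Pagès and Wilbertz, 2012) preserves the convex order of measures on the line. It fails to do so in the plane, by an example of (Alfonsi, Corbetta, and Jourdain, 2020) of which the one above is a variant. The remedies proposed there, and by (Jourdain and Pagès, 2022) and (Massa and Siorpaes, 2022), treat the measures being compared differently from one another. The negative results just cited concern particular schemes. To our knowledge, whether any arbitrarily accurate scheme on a simplex of dimension at least two preserves concavity has not been settled.

We show that the answer depends on how accuracy is measured. If all grid points representing a belief must be close to it, no such scheme exists (Theorem 1). If only their mean distance must be at most $\delta$, such schemes exist, with a number of points polynomial in $1/\delta$ (Theorem 3). However, some grid point must then have a positive coordinate exponentially small in $1/\delta$ (Theorem 2).

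Section 2 relates concavity to the ordering of sensors. Section 3 proves the two negative results. Section 4 gives the construction and analyzes its convergence.

## 2 CONCAVITY AND THE VALUE OF OBSERVATIONS

### 2.1 APPROXIMATION SCHEMES

We write $x_s$ for the coordinates of $x$, $e_s$ for the vertices of $X$, and $\|\cdot\|$ for the maximum norm.

**Definition 1 (Discretization Scheme)** *A scheme consists of a finite set $G\subset X$ and weights $\gamma_y(x)\ge0$ such that $x=\sum_{y\in G}\gamma_y(x)\,y$ for all $x\in X$. We identify it with the operator*
$$(\Gamma f)(x)=\sum_{y\in G}\gamma_y(x)f(y).$$
*The scheme preserves concavity if $\Gamma f$ is concave for every concave $f:X\to\mathbb R$.*

We say that $x$ *uses* $y$ if $\gamma_y(x)>0$. The support of $y$ is then contained in that of $x$, so a vertex uses only itself. The *fineness* and *mean fineness* of a scheme are
$$\epsilon=\sup_x\ \max_{y:\,\gamma_y(x)>0}\|x-y\|,\qquad \bar\epsilon=\sup_x\sum_y\gamma_y(x)\|x-y\|.$$
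The convergence theorems of (Yu and Bertsekas, 2004) concern schemes with $\epsilon\to0$. We denote by $\tau$ the smallest positive coordinate of any grid point.

Let $g_u$ be the per stage cost vector, and let $\phi_u(x,z)$ be the belief after control $u$ and observation $z$. For $\alpha\in[0,1]$ let
$$(T_uJ)(x)=x\cdot g_u+\alpha\,\mathrm E_{z|x,u}\{J(\phi_u(x,z))\},\qquad TJ=\min_uT_uJ.$$
The two main mappings of Yu and Bertsekas can be written as
$$\widetilde T_{D_1}J=\min_uT_u\Gamma J,\qquad \widetilde T_{D_2}J=\min_u\Gamma T_uJ.$$
Each is the Bellman mapping of a modified MDP. In the first, the belief is moved at random to the grid after the Bayes update. In the second, it is moved after the choice of control and before the update. For either mapping $\widetilde T$, the discounted approximation is $\tilde J_\alpha=\lim_N\widetilde T^N0$ with $\alpha<1$. The average cost approximation is $\tilde J=\lim_N\frac1N\widetilde T^N0$ with $\alpha=1$.

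### 2.2 AN EQUIVALENCE

A *garbling* of a POMDP is obtained by passing its observations through a stochastic matrix. We mark its mappings and costs by a superscript $\circ$.

We recall two standard facts. Extend a concave $J$ to $\mathbb R^n_+$ by positive homogeneity. The extension is concave and superadditive, and the expectation in $T_u$ equals $\sum_zJ(P_{u,z}x)$, where $P_{u,z}x$ is the unnormalized posterior. Hence
$$T_uJ\ \text{is concave},\qquad T_uJ\le T_u^\circ J.\tag{1}$$

**Proposition 1** *(a) If $\Gamma$ preserves concavity, then for either mapping and every POMDP, $\tilde J_\alpha$ and $\tilde J$ are concave. Moreover, $\tilde J_\alpha\le\tilde J^\circ_\alpha$ and $\tilde J\le\tilde J^\circ$ for every garbling.*

*(b) Otherwise there are a POMDP and a garbling for which $\widetilde T_{D_1}$ gives $\tilde J>\tilde J^\circ$ at every belief.*

**Proof:** (a) Let $J\le J^\circ$ be concave. By (1), $\widetilde TJ$ and $\widetilde T^\circ J^\circ$ are concave, and $\widetilde TJ\le\widetilde TJ^\circ\le\widetilde T^\circ J^\circ$. Iterate from zero and take limits.

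(b) There are a concave $f$ and a convex combination $\bar x=tx^1+(1-t)x^2$ with
$$\Gamma f(\bar x)<t\,\Gamma f(x^1)+(1-t)\,\Gamma f(x^2).\tag{2}$$
Replace $f$ by the least concave function that agrees with it on $G$. This function is polyhedral, so $f(x)=\min_ux\cdot g_u$ for finitely many vectors $g_u$, which we take as costs. At each stage, regardless of the past, draw $z\in\{1,2\}$ with probabilities $t,1-t$, and draw the state from $x^z$. If $z$ is observed, $\tilde J$ is the right side of (2). If $z$ is hidden, it is the left side. $\square$

## 3 LIMITATIONS OF DISCRETIZATION SCHEMES

For $n=2$, interpolation between adjacent grid points preserves concavity. In this section $n\ge3$, and all beliefs written as triples are supported on the first three states.

For $j=1,2$ define
$$\mu_j(x)=\sum_{y\in G:\ y_3=0}\gamma_y(x)\,y_j.$$
Then $\mu_j=-\Gamma f_j$ for the concave function $f_j(y)=\min\{0,\,y_3/\tau-y_j\}$. So if $\Gamma$ preserves concavity, $\mu_1$ and $\mu_2$ are convex. We test this along a zigzag path that approaches the edge $x_3=0$ by moving alternately toward $e_1$ and $e_2$.

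### 3.1 LOCAL SCHEMES

**Theorem 1** *Consider any scheme with $\epsilon<1/2$.*

*(a) If $n\ge3$, it does not preserve concavity.*

*(b) If $n\ge5$, then for every $\delta\in(0,1)$ there are a POMDP with costs in $\{0,1\}$, a garbling, and a belief at which*
$$\tilde J\ge1-\delta,\qquad\tilde J^\circ=0.$$
*This holds for $\widetilde T_{D_1}$, and also for $\widetilde T_{D_2}$ if every grid point uses only itself.*

**Proof:** (a) Choose $\theta>1$ with $1/(1+\theta)>\epsilon$. Starting from the vector $(1,1,2)$, multiply alternately the first and the second coordinate by $\theta$. Let $x^0,x^1,\dots$ be the normalized vectors. Since $x^k_1,x^k_2\le\theta/(1+\theta)$, no $x^k$ uses $e_1$ or $e_2$.

Since $x^0_3=1/2>\epsilon$, the belief $x^0$ uses no point with $y_3=0$. For large $k$ we have $x^k_3<\tau$, so $x^k$ does use such a point. Let $\bar x$ be the first belief in the sequence that uses one, say $y^*$, and let $x$ be its predecessor. As $y^*$ is not a vertex, $y^*_1,y^*_2>0$. Exchanging the names of states 1 and 2 if necessary, we have
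$$\bar x=tx+(1-t)e_1,\qquad 0<t<1.$$
Now $\mu_2(x)=\mu_2(e_1)=0<\mu_2(\bar x)$, so $\mu_2$ is not convex.

(b) Let the states $s\ge4$ be absorbing, and observed when entered. The cost is 0 in state 4 and 1 elsewhere. In states 1, 2, 3 there are two controls.

- *Redraw* selects an observation $z\in\{1,2\}$ with probabilities $t,1-t$. The next state is drawn from $x$ if $z=1$, and is 1 if $z=2$.
- *Commit* leads from state 3 to state 5, and from state 2 to state 4 with probability $\delta\tau$. In all remaining cases it acts as Redraw.

The garbling merges observations 1 and 2. We start at $e_1$ and first consider $\widetilde T_{D_1}$.

In the garbled modified MDP, each redraw leads to the belief $y^*$ with probability $\gamma_{y^*}(\bar x)>0$. The policy that commits only at $y^*$ never reaches $e_5$, and reaches $e_4$ with probability one. Hence $\tilde J^\circ(e_1)=0$.

Without garbling, every reachable belief other than $e_1,e_4,e_5$ is a grid point used by $x$, and so has third coordinate at least $\tau$. At every stage before absorption, the probability of moving to $e_4$ is therefore at most $\delta$ times that of moving to $e_5$. Thus $e_4$ is reached with probability at most $\delta$ under any policy, and $\tilde J(e_1)\ge1-\delta$.

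For $\widetilde T_{D_2}$, add a control that keeps the state and gives no information. Its effect is to move the belief to the grid. The garbled model reaches $y^*$ by applying it after a redraw. Without garbling, the only additional reachable belief is $x$, and $x_3\ge\tau$. The same arguments apply. $\square$

### 3.2 DISTANCE TO THE BOUNDARY

Part (a) of the proof breaks down if distant grid points may be used with small weights. The argument then becomes quantitative.

**Theorem 2** *If $n\ge3$ and a scheme preserves concavity, then*
$$\log_2\frac1\tau\ \ge\ \frac1{16\bar\epsilon}-4.$$

**Proof:** Starting from $(1,2,2)$, repeatedly multiply the smaller of the first two coordinates by 4. Let $x^k$ be the normalized vectors. Before normalization the first two coordinates are $2^k$ and $2^{k+1}$ in some order, so $1/x_1^k+1/x_2^k\le8$ and $x_3^k\le2^{-k}$.

Let $w_j(x)=\mu_j(x)/x_j$ and $w=\max\{w_1,w_2\}$. Since $|x_2y_1-x_1y_2|\le(x_1+x_2)\|x-y\|$, at every $x=x^k$ we have
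$$|w_1-w_2|\le(1/x_1+1/x_2)\,\bar\epsilon\le8\bar\epsilon.$$
Write $x^{k+1}=tx^k+(1-t)e_j$, and let $i$ be the other index in $\{1,2\}$. Convexity of $\mu_i$ and $\mu_i(e_j)=0$ give $w_i(x^{k+1})\le w_i(x^k)$. Hence $w(x^{k+1})\le w(x^k)+8\bar\epsilon$.

At $x^0=(\frac15,\frac25,\frac25)$ the total weight of the points with $y_3=0$ is at most $\frac52\bar\epsilon$, so $w(x^0)\le16\bar\epsilon$. At $x^k$ this weight is $\mu_1+\mu_2\le w$, and it is at least $1-x_3^k/\tau$. Therefore
$$1-2^{-k}/\tau\le8(k+2)\bar\epsilon.$$
Take $k=\lceil\log_2(2/\tau)\rceil$. $\square$

For example, consider Lovejoy's regular grid with spacing $1/m$. Any concavity preserving weights on it have $\bar\epsilon\ge1/(16\log_2m+64)$, whereas ordinary interpolation has $\bar\epsilon=O(1/m)$.

## 4 CONCAVITY PRESERVING SCHEMES

We now show that the mean fineness can be made arbitrarily small. Throughout, $C$ denotes constants that depend only on $n$.

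**Theorem 3** *For every $n\ge2$ and $\delta\in(0,1)$ there is a concavity preserving scheme with*
$$\bar\epsilon\le\delta,\qquad|G|\le C\delta^{-8n^2},\qquad\log(1/\tau)\le C\delta^{-4n}.$$
*Furthermore, $\Gamma f(x)\ge(1-\delta)f(x)$ for every nonnegative concave $f$ and every $x\in X$ whose positive coordinates are at least $\delta$.*

The theorem follows from two lemmas. The first approximates a concave function away from the boundary of one face. The second joins the faces, one dimension at a time.

We work with unnormalized beliefs, and "homogeneous" means positively homogeneous of degree one. Let $\mathcal C$ be the set of nonnegative, homogeneous, concave functions on $\mathbb R^n_+$. They are superadditive and nondecreasing. A supergradient $p$ of a homogeneous concave function $V$ at $x$ satisfies $V(x)=p\cdot x$ and $V(z)\le p\cdot z$ throughout the domain.

For $F\subset\mathcal S$, let $x_F$ be $x$ with the coordinates outside $F$ set to zero. Let $|x|=\sum_sx_s$. Products of vectors are taken componentwise, and $\operatorname{osc}_Fr=\max_Fr_j-\min_Fr_j$. Dots denote derivatives along a line $x+\theta v$ at $\theta=0$, and we write $r_j=v_j/x_j$.

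A *sampling operator* on a cone in $(0,\infty)^n$ has the form $Vf(x)=\sum_ya_y(x)f(y)$. Here $y$ ranges over a finite grid in $X$, and the $a_y$ are nonnegative, continuous, homogeneous, and independent of $f$. We fix $\eta\in(0,1/10]$, small enough in terms of $n$ that all factors $1-C\eta$ below are positive.

### 4.1 APPROXIMATION ON ONE FACE

We use a standard device of shape preserving approximation, which is to smooth the function and let strict concavity absorb the discretization error. We apply it multiplicatively, so that all errors are proportional to $f$.

**Lemma 1** *Let $F\subset\mathcal S$ be nonempty and $L\ge1$. There is a sampling operator $U_F$ on $(0,\infty)^n$ with at most $C(L^2/\eta^3)^{n-1}$ grid points, whose positive coordinates are at least $e^{-3L}/n$, such that the following holds for every $f\in\mathcal C$.*

*The function $U=U_Ff$ depends only on $x_F$, is concave and nondecreasing, and satisfies $U(x)\le f(x_F)$. On the cone $B_F=\{x:x_i/x_j<e^L\ \forall i,j\in F\}$ it is smooth, and*
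$$\dot U\ge e^{-5\eta}f(v)\quad\text{for all }v\ge0\text{ supported in }F,\tag{3}$$
$$\ddot U\le-\frac{\eta}{4nL}(\operatorname{osc}_Fr)^2\,U\quad\text{for all }v.\tag{4}$$

**Proof:** We work in $\mathbb R^F$. Fix $j_0\in F$ and a mesh $h\in(0,1]$. For $z>0$, obtain $\lfloor z\rfloor$ by keeping $z_{j_0}$ and rounding each $\log(z_j/z_{j_0})$ down to a multiple of $h$. This map is homogeneous and $e^{-h}z\le\lfloor z\rfloor\le z$, so
$$0\le f(z)-f(\lfloor z\rfloor)\le hf(z).$$

Let $\xi_j$, $j\in F$, be independent, with $-\eta^{-1}\log\xi_j$ having a fixed smooth density on $\mathbb R$ supported in $[0,1]$. Define
$$\bar f(z)=\mathrm E\{f(\xi z)\},\qquad\hat f(z)=\mathrm E\{f(\lfloor\xi z\rfloor)\}.$$
The function $\bar f$ is concave, homogeneous and nondecreasing on the closed orthant, and $e^{-\eta}f\le\bar f\le f$. Also $\hat f\le\bar f$. On the open orthant both functions are convolutions in the variables $\log z_j$, and so are smooth. Differentiating the kernel shows that the first and second partial derivatives of $\bar f-\hat f$ in these variables are at most $Ch\eta^{-2}\bar f(z)$ in absolute value.

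To create strict concavity, put $\beta=\eta/L$ and
$$\chi_j(x)=e^{-\eta}x_j^{1-\beta}\prod_{i\in F}x_i^{\beta/|F|}.$$
The exponents in $\chi_j$ form a probability vector $\nu_j$ on $F$, with all entries at least $\beta/n$. We have $\dot\chi_j=\chi_j\mathrm E_{\nu_j}r$ and $\ddot\chi_j=-\chi_j\operatorname{Var}_{\nu_j}r$. The variance is at least $\frac\beta{2n}(\operatorname{osc}_Fr)^2$. By concavity, monotonicity and homogeneity of $\bar f$, the function $\bar U=\bar f\circ\chi$ satisfies
$$\ddot{\bar U}\le-\frac\beta{2n}(\operatorname{osc}_Fr)^2\,\bar U,\qquad \dot{\bar U}\ge(1-\beta)\bar f(r\chi)+\frac\beta n\|r\|\,\bar U\quad\text{if }r\ge0.$$

Let $U^0=\hat f\circ\chi$. The first two derivatives of $\log\chi_j$ are bounded by $\|r\|$ and $\|r\|^2$. Hence those of $\bar U-U^0$ are bounded by $Ch\eta^{-2}\|r\|\bar U$ and $Ch\eta^{-2}\|r\|^2\bar U$. By homogeneity, adding a constant to $r$ does not change a second derivative, so in the latter bound we may replace $\|r\|$ by $\operatorname{osc}_Fr$. Choose $h$ to be a constant multiple of $\beta\eta^2$ with $Ch\eta^{-2}\le\beta/(4n)$. Then $U^0$ satisfies (4) on the whole open orthant, and $\dot U^0\ge(1-\beta)\bar f(r\chi)$ for $r\ge0$. In particular $U^0$ is concave and nondecreasing.

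When all ratios $x_i/x_j$ are at most $e^L$, we have $e^{-2\eta}x\le\chi(x)\le x$. There $U^0\le f$, and (3) holds because $(1-\beta)e^{-3\eta}\ge e^{-5\eta}$. Finally let
$$U=U^0\circ\pi,\qquad\pi_j(x)=\min\{x_j,\ e^L\min_{i\in F}x_i\}.$$
The map $\pi$ is concave, nondecreasing and homogeneous. It satisfies $\pi(x)\le x$, has coordinate ratios at most $e^L$, and is the identity on $B_F$. So $U$ has the stated properties.

The points $\lfloor\xi\chi(\pi(x))\rfloor$ have logarithmic coordinate ratios that are multiples of $h$ and are at most $3L$ in absolute value. They lie on at most $(7L/h)^{n-1}$ rays. Normalizing these rays gives the grid. $\square$

### 4.2 JOINING THE FACES

For $x>0$, let $\ell_k(x)$ be the sum of its $n-k$ smallest coordinates. This is a minimum of linear functions, so
$$Y_k(L)=\{x>0:\ \ell_{k-1}(x)>2e^{-L}|x|\}$$
is an open convex cone. It excludes neighborhoods of the faces with fewer than $k$ states. Call $H\subset\mathcal S$ a *top set* at $x$ if $x_j\ge x_s$ whenever $j\in H$ and $s\notin H$.

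**Definition 2 (Admissible Operator)** *Let $0<c\le1$. A sampling operator $V$ on $Y_k(L)$ is $c$-admissible if for every $f\in\mathcal C$, the function $Vf$ is concave, $Vf\le f$, and at every $x\in Y_k(L)$ it has a supergradient $p\ge0$ such that*
$$p\cdot x_H\ge c\,f(x_H)\quad\text{for all top sets }H\text{ with }|H|\le k.\tag{5}$$

By Lemma 1, $U_{\mathcal S}$ is $e^{-5\eta}$-admissible on $Y_n(L)$. To lower $k$, we move mass onto a face as $x$ approaches it. Theorem 2 indicates that this must be done slowly, and the fraction left off the face will be a very small power of the distance.

**Lemma 2** *Let $1\le k<n$ and $L\ge1$, and put*
$$\kappa=\frac{\eta^3}{32nL},\qquad L^+=L+\frac1\kappa\log\frac1\eta+\log(3n).$$
*If $V^+$ is $c$-admissible on $Y_{k+1}(L^+)$, there is a $(1-C\eta)c$-admissible operator $V$ on $Y_k(L)$. Its grid consists of those of $V^+$ and of the operators $U_F$ with $|F|=k$ and parameter $L$. For $f\in\mathcal C$ it satisfies $Vf\ge(1-C\eta)V^+f$ on $Y_{k+1}(L)$.*

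**Proof:** *Step 1: the construction.* Let $\sigma=e^{-L}$ and $M=\sigma^{-1}\eta^{-1/\kappa}$. For $x\in Y_k(L)$ write $\ell=\ell_k(x)$ and $m=|x|-\ell$, and define
$$\omega(x)=\Big(\frac\ell{\sigma m}\Big)^\kappa,\qquad\psi_j(x)=\min\big\{x_j,\ \ x_j^{1-\kappa}(\ell/\sigma)^\kappa,\ \ M\ell\big\}.$$
The map $\psi$ preserves the order of the coordinates, so top sets at $x$ are top sets at $\psi(x)$. It leaves unchanged every coordinate that is at most $\ell$. Hence $\ell_k(\psi)=\ell\ge|\psi|/(nM)$, and $\psi(x)\in Y_{k+1}(L^+)$.

The middle term in $\psi_j$ equals $\omega x_j(m/x_j)^\kappa$. We record two facts.

(i) If $\omega\ge\eta$, then $M\ell\ge m\ge x_j$. So one of the first two terms attains the minimum, and $\psi\ge\min\{1,\omega\}\,x$.

(ii) If $\omega\le1$, then $\ell<\sigma|x|$, and the $k$th largest coordinate is $\ell_{k-1}-\ell>\sigma|x|>\ell$. So the top set $F=F(x)$ of size $k$ is unique and locally constant, and $x\in B_F$. For $j\in F$ the middle term is at most $e^{\kappa L}\omega x_j\le(1+2\eta)\omega x_j$.

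Choose a smooth $b:\mathbb R\to[0,1]$ that vanishes outside $[2\eta,1-2\eta]$, equals 1 on $[3\eta,1-3\eta]$, and has $|b'|\le2/\eta$. The function $W(t)=\int_t^\infty b$ satisfies, for $t\ge0$,
$$1-6\eta-t\le W(t)\le(1-2\eta-t)^+,\qquad-1\le W'\le0,\qquad|W''|\le2/\eta.$$
Define $Vf=Q/(1+2^n\eta)$, where
$$Q=(V^+f)\circ\psi\ +\ (1-\eta)\,c\,W(\omega)\,U_{F(x)}f\ +\ \eta\sum_{|F'|=k}U_{F'}f.\tag{6}$$
The second term is taken to be zero where $\omega\ge1-2\eta$. By (ii) it is smooth, and $V$ is a sampling operator with the stated grid. On $Y_{k+1}(L)$ we have $\omega>1$ and $\psi(x)=x$, which gives the last assertion of the lemma.

*Step 2: $Vf\le f$.* If $W(\omega)>0$, then for $j\in F$,
$$\psi_j+W(\omega)x_j\le\big[(1+2\eta)\omega+1-2\eta-\omega\big]x_j\le x_j.$$
So the first two terms of (6) sum to at most $f(\psi)+f(W(\omega)x_F)\le f(x)$. The same bound is clear if $W(\omega)=0$. The third term is at most $2^n\eta f(x)$.

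*Step 3: a smooth upper bound.* Fix $x$, and let $p$ be a supergradient of $V^+f$ at $\psi(x)$ as in Definition 2. We modify (6) as follows.

- Replace the first term by $\sum_jp_j\hat\psi_j$. Here $\hat\psi_j$ is a term in the definition of $\psi_j$ that attains the minimum at $x$, with $\ell$ replaced by the sum of $n-k$ coordinates that are smallest at $x$. If $\omega(x)\ge\eta$, choose one of the first two terms.
- In the third term, replace each $U_{F'}f$ by a supporting linear function at $x$, except that the summand $F'=F(x)$ is kept if $\omega(x)\le1$.

The result is a smooth homogeneous function $\Psi$ near $x$, with $\Psi\ge Q$ and $\Psi(x)=Q(x)$. Each $\hat\psi_j$, and each summand of the third term, is concave and nondecreasing. We claim that
$$\nabla\Psi(x)\ge0,\qquad\nabla^2\Psi(x)\ \text{is negative semidefinite}.\tag{7}$$
This is immediate if $\omega(x)\notin[2\eta,1-2\eta]$, since $W(\omega)$ is then locally constant.

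Suppose then that $2\eta\le\omega(x)\le1-2\eta$, and write $U=U_Ff$. By (i) and (ii), $\hat\psi_j=x_j^{1-\kappa}(\ell/\sigma)^\kappa$ for $j\in F$. Let $R$ be the value of $c\,\omega U$ at $x$. Then $0\le R\le U(x)$, and (5) for $V^+$ gives
$$\sum_{j\in F}p_j\psi_j\ge c\,f(\psi_F)\ge c\,\omega f(x_F)\ge R.\tag{8}$$

Increasing a coordinate in $F$ decreases $\omega$, so no term of $\Psi$ decreases. For a coordinate outside $F$, the partial derivative of the first term is at least $\kappa R/\ell$ by (8), and that of the second is at least $-\kappa R/\ell$. Thus $\nabla\Psi(x)\ge0$.

For the second derivative in a direction $v$, homogeneity allows us to subtract a multiple of $x$ and assume $\sum_{j\in F}v_j=0$. Put
$$\Delta=\operatorname{osc}_Fr,\qquad\rho=\frac1\ell\sum_{s\notin F}v_s.$$
Then $|r_j|\le\Delta$ for $j\in F$. Since $U$ is nondecreasing and homogeneous, $|\dot U|\le\Delta U$. Also
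$$\dot\omega=\kappa\omega\rho,\qquad\ddot\omega=-\kappa(1-\kappa)\omega\rho^2,\qquad\ddot{\hat\psi}_j=-\kappa(1-\kappa)\psi_j(\rho-r_j)^2\quad(j\in F).$$
By (8), the second derivative of the first term of $\Psi$ is at most
$$-\kappa(1-\kappa)R\min_{j\in F}(\rho-r_j)^2\ \le\ \kappa R\big[-(1-\kappa)\rho^2+2\Delta|\rho|\big].$$
That of the second term is
$$(1-\eta)c\big[W''\dot\omega^2U+W'\ddot\omega U+2W'\dot\omega\dot U+W\ddot U\big]\ \le\ (1-\eta)\kappa R\Big[\frac{2\kappa}\eta\rho^2+(1-\kappa)\rho^2+2\Delta|\rho|\Big].$$
By (4), that of the third term is at most $-\frac{\eta^2}{4nL}R\Delta^2=-\frac{8\kappa}\eta R\Delta^2$. Since $\eta(1-\kappa)-2\kappa/\eta\ge\eta/2$, adding the three bounds gives
$$\ddot\Psi\le\kappa R\Big[-\frac\eta2\rho^2+4\Delta|\rho|-\frac8\eta\Delta^2\Big]=-\frac{\kappa R}{2\eta}\big(\eta|\rho|-4\Delta\big)^2\le0.$$
This proves (7).

*Step 4: concavity.* Suppose the continuous function $Q$ falls below a chord on some segment, parametrized by $\theta\in[0,1]$. For small $a>0$, the difference between $Q$ and the chord, plus $a\theta(1-\theta)$, has an interior minimum. The function $\Psi$ built at that point has $\ddot\Psi\ge2a$, contradicting (7). So $Q$ is concave. Because $\Psi$ touches $Q$ from above at $x$, the vector $\nabla\Psi(x)\ge0$ is a supergradient of $Q$ there.

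*Step 5: inequality (5).* Let $H$ be a top set at $x$ with $|H|\le k$, and differentiate $\Psi$ in the direction $v=x_H$. If $\omega\ge\eta$, then $\dot{\hat\psi}_j\ge(1-\kappa)\psi_j$ for $j\in H$. By (5) for $V^+$ and (i), the first term then contributes at least $(1-\kappa)c\min\{1,\omega\}f(x_H)$. If $\omega<\eta$, its contribution is nonnegative.

If $\omega\le1$, then $H\subset F$ and $\dot\omega\le0$. By (3) the second term contributes at least $(1-\eta)c\,W(\omega)e^{-5\eta}f(x_H)$. This also holds if $\omega>1$, where the term vanishes. The third term contributes a nonnegative amount. Since $(\min\{1,\omega\}-\eta)^++W(\omega)\ge1-7\eta$, we obtain
$$\nabla\Psi(x)\cdot x_H\ge(1-\eta)e^{-5\eta}(1-7\eta)\,c\,f(x_H).$$
Dividing by $1+2^n\eta$ completes the proof. $\square$

**Proof of Theorem 3:** Let $L_1=\log(4/\eta)$ and $L_{k+1}=L_k^+$. Then $L_{k+1}\le C\eta^{-4}L_k$, so $L_n\le C\eta^{-4n}$. Start with $V_n=U_{\mathcal S}$, with parameter $L_n$, and apply Lemma 2 for $k=n-1,\dots,1$. This gives $(1-C\eta)$-admissible operators $V_k$ on $Y_k(L_k)$. The cone $Y_1(L_1)$ is the whole open orthant. By Lemma 1, the grid of $V_1$ has at most $C\eta^{-8n^2}$ points, and their positive coordinates are at least $e^{-3L_n}/n$.

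Let $a_y$ be the coefficients of $V_1$. Applying $V_1f\le f$ to the coordinate functions gives $\sum_ya_y(x)y\le x$. For $x\in X$, put $x^\theta=x+\theta(1,\dots,1)$. If $x$ is on the boundary, define $a_y(x)$ as the limit of the bounded numbers $a_y(x^\theta)$ along a sequence $\theta\downarrow0$ on which they all converge. For $f\in\mathcal C$ the function $V_1f$ is nondecreasing, so
$$Af(x):=\sum_ya_y(x)f(y)=\lim_{\theta\downarrow0}V_1f(x^\theta),\qquad x\in X.$$
Hence $Af$ is concave on $X$.

Define the scheme by giving weight $a_y(x)$ to $y$, and giving each vertex $e_s$ the additional weight $x_s-\sum_ya_y(x)y_s\ge0$. Any concave function on $X$ is the sum of a linear function $l$ and some $f\in\mathcal C$ that vanishes at the vertices. Its image under $\Gamma$ is $l+Af$. So $\Gamma$ preserves concavity.

Now let $x\in X$ have support $F$, with $|F|=k$ and all positive coordinates at least $\eta$. For small $\theta$ we have $x^\theta\in Y_k(L_1)$, and this cone is contained in $Y_i(L_j)$ for all $i\le k$ and all $j$. Also $F$ is a top set at $x^\theta$. The last assertion of Lemma 2, followed by (5), gives for $f\in\mathcal C$
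$$V_1f(x^\theta)\ge(1-C\eta)V_kf(x^\theta),\qquad V_kf(x^\theta)=p\cdot x^\theta\ge p\cdot x_F^\theta\ge(1-C\eta)f(x).$$
Therefore
$$\Gamma f(x)\ge Af(x)\ge(1-C\eta)f(x).\tag{9}$$

Finally, by separating its coordinates below $\eta$, any $x\in X$ can be written as $(1-t)\hat x+t\check x$ with $\hat x,\check x\in X$, where $t\le n\eta$ and the positive coordinates of $\hat x$ are at least $\eta$. Take $f(y)=1-\|y-x\|$ on $X$. Since $\Gamma f$ is concave and nonnegative, (9) gives
$$1-\sum_y\gamma_y(x)\|y-x\|=\Gamma f(x)\ge(1-t)\,\Gamma f(\hat x)\ge(1-t)^2(1-C\eta).$$
Thus $\bar\epsilon\le C\eta$. Taking $\eta=\delta/C$ with $C$ large proves the theorem. $\square$

The weights are Borel functions, because every function on $G$ is a difference of two concave functions restricted to $G$. So Theorem 3 also provides a single martingale kernel with finite range that preserves the convex order among all probability measures on $X$, and moves each by at most $\delta$ in the 1-Wasserstein distance.

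### 4.3 MONOTONE CONVERGENCE

In the experiments of (Yu and Bertsekas, 2004), a larger grid sometimes gave a worse bound. Concavity allows us to choose a sequence of schemes along which this never happens.

**Theorem 4** *For each $n\ge2$ there is a sequence of concavity preserving schemes with the following properties, for either mapping and every POMDP with $n$ states. The lower approximations $\tilde J_{\alpha,i}$ and $\tilde J_i$ are nondecreasing in $i$, and $\tilde J_{\alpha,i}$ converges uniformly to the optimal discounted cost $J_\alpha^*$. If the average cost optimality equation $\lambda^*+h^*=Th^*$ holds with $\lambda^*$ constant and $h^*$ continuous, then $\tilde J_i\to\lambda^*$ uniformly.*

**Proof:** Let $\Gamma_0$ be the scheme whose grid is the set of vertices, for which $\tau_0=1$. Recursively, let $\Lambda_i$ be the scheme of Theorem 3 with $\delta=\min\{2^{-i},\tau_{i-1}\}$, and let $\tau_i$ be the smallest positive coordinate in its grid. The scheme
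$$\Gamma_i=(1-2^{-i})\Lambda_i+2^{-i}\Gamma_0$$
preserves concavity and has mean fineness at most $2^{1-i}$.

Let $f$ be concave and vanish at the vertices. On the grid of $\Lambda_i$, Theorem 3 gives $\Gamma_{i+1}f\ge(1-2^{-i-1})^2f\ge(1-2^{-i})f$. Since $\Gamma_{i+1}f$ is concave, on all of $X$ we have
$$\Gamma_{i+1}f\ \ge\ \Lambda_i\Gamma_{i+1}f\ \ge\ (1-2^{-i})\Lambda_if\ =\ \Gamma_if.$$
Schemes reproduce linear functions, so $\Gamma_if\le\Gamma_{i+1}f\le f$ for all concave $f$. By (1) and induction, $\widetilde T_i^N0\le\widetilde T_{i+1}^N0\le T^N0$. This proves monotonicity and the lower bound property.

For convergence we follow Yu and Bertsekas, noting that mean fineness suffices. If $v$ is continuous, uniform continuity and Markov's inequality give $\Gamma_iv\to v$ uniformly. Since $T_uv$ is also continuous, $\widetilde T_iv\to Tv$ uniformly. In the discounted case,
$$\|\tilde J_{\alpha,i}-J_\alpha^*\|_\infty\le\frac{\|\widetilde T_iJ_\alpha^*-TJ_\alpha^*\|_\infty}{1-\alpha}\to0.$$
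In the average cost case, $\widetilde T_ih^*\ge\lambda^*-d_i+h^*$ for constants $d_i\to0$. Iterating this inequality gives $\tilde J_i\ge\lambda^*-d_i$, while $\tilde J_i\le\lambda^*$ by the lower bound property. $\square$

## 5 CONCLUSION

We have asked whether a discretized approximation of a POMDP can respect the value of information. With three or more states, no scheme of fineness below $1/2$ preserves concavity, and with five or more the average cost approximation can rank two sensors wrongly by nearly the whole range of the costs. Schemes that are fine on average can preserve concavity, while retaining the lower bound and the known convergence guarantees for the cost.

Our construction establishes existence and is not proposed as a practical algorithm. For accuracy $\delta$, the least possible value of $\log(1/\tau)$ lies between orders $\delta^{-1}$ and $\delta^{-4n}$. Its exact order, and the least number of grid points needed, remain open.
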